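# Overlap, not sparseness: how inhibition moves the absorbing transition when excitatory and inhibitory neurons share their wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory weights shift the absorbing phase transition of a neuronal network on the complete graph, while the tree-like mean-field theory of sparse networks predicts no shift. Here we identify what separates the two cases. We treat stochastic neurons with a rational firing function and without leak or refractory period. The network is any regular directed graph whose vertices are groups of excitatory and inhibitory neurons with common connections. For infinite homogeneous networks of growing degree, under two regularity conditions (comparable maximal and mean overlaps, and effective dimension above two), we prove that the shift vanishes if and only if neurons with a common input share a vanishing fraction of their targets. In that limit the critical reproduction number is $1+(K_I/K_E)\min(g,1)B+o(B)$. Here $K_I/K_E$ is the ratio of inhibitory to excitatory inputs, $g>0$ is the relative inhibitory weight, and $B$ counts collisions of two random walks. We also bound the order parameter of finite networks to the same order. On long-range three-dimensional lattices with fixed local connection probability the shift persists, although the ratio of degree to size is zero.

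---

The brain criticality hypothesis places neuronal networks near an absorbing phase transition (AT), where their dynamic range is largest [1]. It is therefore important to know which synapses must be tuned to reach the AT. On the complete graph, the inhibitory ones must be tuned too [2]. On sparse networks, Larremore *et al.* [3] and Buendía *et al.* [4] found that low activity sustains itself in spite of inhibition. Menesse and Kinouchi [5] concluded, from a tree-like mean-field theory and from simulations on random graphs, that the inhibitory weight drops out of the critical line. They attributed this to a small ratio $K/N$ of degree to size, and proposed that a brain could therefore change its inhibitory weights without leaving criticality.

Spatially embedded networks are neither complete nor tree-like. Simulations show that clustering alters the phase diagram of threshold networks [6], and that fixed architectures such as lattices displace phase boundaries from their annealed values [7]. These works leave open which property of a network makes inhibition a control parameter, and how large its effect is.

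The closest rigorous results concern models without inhibition. Collisions of random walks give the leading correction to the critical point of the long-range contact process on $\mathbb Z^d$ [8,9]. For oriented percolation with $d>4$, van der Hofstad and Sakai [10] found the same kind of collision sum that appears below. Both models are monotone, and in high dimensions their corrections are of order $1/K$. Inhibition destroys monotonicity, since extra spikes can silence the network. Survival of non-monotone branching systems on $\mathbb Z^d$ has been proved by block constructions at a fixed distance above the branching threshold [11,12], which does not give the leading correction. To our knowledge, that correction has not been determined before for a network with inhibitory neurons.

We consider a directed graph on a finite or countable set $V$ in which every in-degree and out-degree equals $D$. Loops are allowed and parallel edges are not. Each vertex is a *module* of $n_E$ excitatory and $n_I$ inhibitory neurons, for example four and one. An edge $u\to v$ connects every neuron of $u$ to every neuron of $v$, so the two types are wired by the same rule. Each neuron has $K_E=n_ED$ excitatory and $K_I=n_ID$ inhibitory inputs. We write $K=K_E+K_I$ and $\alpha=K_I/K_E$.

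Let $m_E$ and $m_I$ be the numbers of active excitatory and inhibitory inputs of a neuron at time $t$. Neurons fire independently at time $t+1$, with probability

$$
\Phi=f\big(\gamma\,(m_E-g\,m_I)_+\big),\qquad f(z)=\frac{z}{1+z}.\tag{1}
$$

Here $\gamma=\Gamma J/K$ and $g=W/J$, where $\Gamma$ is the gain and $J,W$ are the excitatory and inhibitory weights. This is the Larremore *et al.* model with the rational firing function used in [5]. We define

$$
R=K_Ef(\gamma),\qquad \kappa=\alpha\min(g,1).\tag{2}
$$

The reproduction number $R$ is the mean number of excitatory spikes caused by an isolated one. The tree-like theory puts the AT at $R=1$ for every $g$. The complete graph theory puts it at $R=1/(1-\alpha g)$ when $\alpha g<1$.

Let $P(u,v)=D^{-1}\mathbf 1\{u\to v\}$ be the random walk along the edges. The relevant properties of the network are the *overlaps*

$$
\omega_t(u)=D\sum_w P^t(u,w)^2,\qquad \omega=\sup_{u,w}DP^2(u,w),\tag{3}
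$$

and their sums

$$
B_T^+=\sum_{t=2}^T\sup_u\omega_t(u),\qquad B_T^-=\sum_{t=2}^T\inf_u\omega_t(u).\tag{4}
$$

If two independent walks leave $u$ and take $t-1$ steps, then $\omega_t(u)$ is the mean fraction of targets that their endpoints share. The number $\omega$ is the largest fraction of the targets of one module that project to one and the same module. On the complete graph with self-connections, all overlaps equal one. On a network of $N$ neurons, Cauchy–Schwarz gives $\omega_t(u)\ge K/N$. Thus $K/N$ is only a lower bound on the overlap.

Our main result locates the AT without any symmetry assumption on the graph.

**Theorem 1 (critical point).** *Fix $\alpha,g,\eta\in(0,\infty)$ and an integer $L\ge2$. There are $\delta,c>0$, depending only on these numbers, such that the following holds for every network as above and every $R\le2$.*

*(a) If $\omega\le\delta$ and $R\le 1+\kappa B_L^--\eta\omega$, then any finite set of initial spikes produces a finite expected number of spikes.*

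*(b) Let $2\le T\le\infty$. If $\omega+B_T^+\le\delta$ and $R\ge 1+\kappa B_T^++\eta(\omega+B_T^+)$, then the activity started by one excitatory spike lasts until time $T$ (forever, if $T=\infty$) with probability at least $c\,(R-1-\kappa B_T^+)$.*

The same quantities determine the order parameter. On a finite network, let each neuron fire at time 1 independently with probability $1/K_E$. Let $\rho_T$ be the expected fraction of active neurons, averaged over the times $1,\dots,T$.

**Theorem 2 (order parameter).** *For $\alpha,g,\eta,L$ as above there is $\delta>0$ such that, if $R\ge1$, $\omega^{-3}\le T<\infty$ and $\Theta:=R-1+\omega+B_T^+\le\delta$, then*

$$
(R-1-\kappa B_T^+)_+-\eta\Theta\;\le\;\kappa K_E\,\rho_T\;\le\;(R-1-\kappa B_L^-)_++\eta\Theta.\tag{5}
$$

The next result does not require small overlaps.

**Theorem 3 (any overlap).** *Let $K$ be larger than a constant depending on $\alpha$ and $g$.*

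*(a) If $g>0$ and $R^2<1+\kappa B_2^-/(4+2\alpha)$, then the expected activity produced by a finite set of spikes decays exponentially.*

*(b) If $g=0$ and $1+C(\omega+B_\infty^+)/K\le R\le2$, where $C$ depends only on $\alpha$, then one excitatory spike produces everlasting activity with positive probability.*

On an infinite vertex-transitive graph, $\omega_t(u)=\omega_t$ does not depend on $u$, and we put $B=\sum_{t\ge2}\omega_t$. We do not know that survival is monotone in $R$, so we use two thresholds. Let $R_c^-$ be the infimum of the $R\le2$ at which the activity from one excitatory spike survives with positive probability, or 2 if there is none. Let $R_c^+$ be the supremum of the $R\le 2$ at which it does not.

**Corollary 4.** *Fix $\alpha$. Consider a sequence of infinite vertex-transitive networks with $K\to\infty$ such that, for some fixed $A,a>0$,*

$$
\omega\le A\,\omega_2,\qquad \omega_t\le A\,\omega_2\,t^{-1-a}\quad(t\ge2).\tag{6}
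$$

*For $g=0$, $R_c^\pm\to1$. For fixed $g>0$, $R_c^\pm\to1$ if and only if $\omega_2\to0$, and in that case*

$$
R_c^\pm=1+\frac{K_I}{K_E}\min(g,1)\,B+o(B).\tag{7}
$$

The second condition in (6) expresses an effective dimension above two. Supplemental Material II.B gives networks on $\mathbb Z^d$, $d\ge3$, that satisfy (6) and in which each neuron contacts a fraction $1/m$ of the neurons within distance $\ell$. Their overlap $\omega_2$ is of order $1/m$. For fixed $m$ and $\ell\to\infty$, inhibition therefore shifts the AT by a nonvanishing amount, although $K/N=0$. For $d=3$, as $\ell,m\to\infty$,

$$
R_c^\pm-1\sim\frac{b_3}{m}\,\frac{K_I}{K_E}\min(g,1),\qquad b_3\approx1.44.\tag{8}
$$

There is a simple heuristic for Eq. (7). A neuron that expects a small number $x$ of excitatory inputs fires with probability close to $R(x-\kappa x^2)/K_E$. Mean-field theory discards the quadratic term at the AT, because the mean activity vanishes there. An active neuron, however, has active relatives even when the mean activity is zero. At criticality it has about one excitatory relative whose last common ancestor fired $t-1$ steps earlier, and the two share a fraction $\omega_t$ of their targets. Its targets thus see $x\approx B$, and it loses a fraction $\kappa B$ of its offspring.

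The proofs are in the Supplemental Material. The hard direction is survival, because one cannot follow a convenient subpopulation and ignore the other spikes. We instead weight each random walk path by the product, along the path, of the actual firing probabilities divided by their predictions one step earlier. The total weight is a martingale that vanishes on extinction. Bounding such a sum in $L^2$ is a classical idea for linear systems [13] and directed polymers [14]. Here the network itself generates the environment, and the bound comes from a Lyapunov functional that retains the exact constant $\kappa$.

The results have limits. They need the common wiring of the two neuron types, so they do not cover the independently wired random graphs of [5], and they do not cover leak or refractoriness. Theorems 1 and 2 need small $\omega$, which excludes a large fraction of reciprocal connections. On lattices of dimension one and two $B=\infty$, and Theorem 1(b) then gives survival only up to finite times.

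In conclusion, for these networks the role of inhibition is set by shared targets and not by $K/N$. The tree-like line $R=1$ is recovered as the overlap vanishes. The freedom to adjust inhibition proposed in [5] also holds at the next order, but in a restricted range: the shift in Eq. (7) is proportional to $g$ for $g<1$ and is the same for every fixed $g\ge1$.

## References

[1] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[2] M. Girardi-Schappo *et al.*, J. Phys. Complex. **2**, 045001 (2021).

[3] D. B. Larremore, W. L. Shew, E. Ott, F. Sorrentino and J. G. Restrepo, Phys. Rev. Lett. **112**, 138103 (2014).

[4] V. Buendía, P. Villegas, S. di Santo, A. Vezzani, R. Burioni and M. A. Muñoz, Sci. Rep. **9**, 15183 (2019).

[5] G. Menesse and O. Kinouchi, *Less is different: why sparse networks with inhibition differ from complete graphs*, arXiv:2302.07927.

[6] L. Baumgarten and S. Bornholdt, arXiv:1903.12632.

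[7] R. Corral López, V. Buendía and M. A. Muñoz, arXiv:2203.16374.

[8] M. Bramson, R. Durrett and G. Swindle, Ann. Probab. **17**, 444 (1989).

[9] R. Durrett and E. A. Perkins, Probab. Theory Relat. Fields **114**, 309 (1999).

[10] R. van der Hofstad and A. Sakai, Probab. Theory Relat. Fields **132**, 438 (2005); arXiv:math/0402050.

[11] M. Birkner and A. Depperschmidt, Ann. Appl. Probab. **17**, 1777 (2007).

[12] M. Birkner, A. Callegaro, J. Černý, N. Gantert and P. Oswald, arXiv:2304.09127.

[13] D. Griffeath, Ann. Probab. **11**, 692 (1983).

[14] E. Bolthausen, Commun. Math. Phys. **123**, 529 (1989).

[15] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981); J. M. Steele, Ann. Statist. **14**, 753 (1986).

[16] H. Finner, Ann. Probab. **20**, 1893 (1992).

---

# Supplemental Material

## I. Analytical calculations

### A. Notation and single-module estimates

For a finitely supported function $\phi$ on $V$, put

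$$
\phi P(w)=\sum_v\phi(v)P(v,w),\qquad \langle\phi\rangle=D^{-1}\sum_v\phi(v).
$$

Let $\chi_u=DP(u,\cdot)$ be the indicator of the targets of $u$. Since $P$ is doubly stochastic, it preserves $\langle\cdot\rangle$ and contracts $\ell^2$. For $t\ge2$,

$$
DP^t(u,w)\le\omega,\qquad \omega_{t+1}(u)\le\omega_t(u)\le\omega,\qquad 1/K_E\le1/D\le\omega.\tag{S1}
$$

In all the theorems $R\le2$ and $K_E$ is large. We may thus assume $K_E\ge4$, which gives $K_E\gamma=R(1+\gamma)\le4$ and $\gamma\le4\omega$. The function

$$
\varphi(s)=K_Ef(\gamma s_+)=\frac{R(1+\gamma)s_+}{1+\gamma s_+}
$$

is nondecreasing, 4-Lipschitz and concave on $[0,\infty)$, with $\varphi(1)=R$. Hence $0\le\varphi(s+1)-\varphi(s)\le R$. For $s\le K_E$ we have $Rs_+/5\le\varphi(s)\le\frac45K_E$.

Let $\mathbb E_t$ denote expectation given the spikes up to time $t$. Define three fields on $V$:

$$
y_t=\varphi(m_E-gm_I)\ \text{ at time }t,\qquad x_t=y_tP,\qquad \bar y_t=\mathbb E_t\,y_{t+1}.
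$$

In Theorem 2 we set $y_0\equiv1$. In all cases $y_0$ has finite support, so all sums and expectations below are finite.

Under $\mathbb E_t$, the spikes $X_i$ at time $t+1$ are independent Bernoulli variables with means $\pi_i=y_t(u_i)/K_E\le4/5$, where $u_i$ is the module of neuron $i$. From now on, $m_E$, $m_I$ and $Z=m_E-gm_I$ refer to these spikes. At a module $v$, the variables $m_E$ and $m_I$ are independent, with means $x_t(v)$ and $\alpha x_t(v)$.

The expected numbers of excitatory and inhibitory spikes at time $t+1$ are $n_t=\mathbb E\langle y_t\rangle$ and $\alpha n_t$. Since $y_{t+1}\le Rm_E$, we have $n_t\le R^tn_0$. This settles the case $R<1$, and we assume $1\le R\le2$ from here on. Constants $C,c>0$ may change from line to line and, until Section I.D, depend only on $\alpha$ and $g$.

**Lemma 1.** *Write $x=x_t(v)$, $\bar y=\bar y_t(v)$ and $Q(x)=x^2/(1+(1+\alpha)x)$. Then:*

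*(i) $Rx-\bar y\ge(\kappa-2\alpha\gamma)\,Q(x)$.*

*(ii) $Rx-\bar y\le R(\kappa+\gamma)x^2+Cx^3$.*

*(iii) $\bar y\ge(1-e^{-x})e^{-3\alpha x}$. If $\alpha g\le1$, also $\bar y\ge c\min(x,\sqrt x)$.*

*Proof.* Put $g'=\min(g,1)$. The quantity $Rx-\bar y$ is the mean of the nonnegative loss $Rm_E-y_{t+1}$.

(i) We may assume $g'\ge2\gamma$. With $k=\min(m_E,m_I)$ we have $y_{t+1}\le\varphi(m_E-g'k)$. Now $\varphi(s)\le Rs$ if $s=0$ or $s\ge1$, and $\varphi(s)\le Rs+2\gamma$ if $0<s<1$. The last case requires $k\ge1$. So the loss is at least $(g'-2\gamma)k$.

Next, $(m_Em_I)^2\le k\,m_Em_I(m_E+m_I-1)$. A sum $m$ of independent Bernoulli variables satisfies $\mathbb E\,m(m-1)\le(\mathbb Em)^2$. Cauchy–Schwarz therefore gives

$$
(\alpha x^2)^2\le\mathbb E_tk\cdot\alpha x^2\big(1+(1+\alpha)x\big),
$$

that is, $\mathbb E_tk\ge\alpha Q(x)$.

(ii) The loss vanishes if $m_E=0$ or $(m_E,m_I)=(1,0)$. At $(1,1)$, which has probability at most $\alpha x^2$, it is at most $Rg'$ by concavity. At $(2,0)$, which has probability at most $x^2/2$, it is at most $2R\gamma$. The other cases contribute at most $R\,\mathbb E_t[m_E\mathbf 1\{m_E+m_I\ge3\}]\le Cx^3$.

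(iii) For the first bound, use $y_{t+1}\ge\mathbf 1\{m_E\ge1,\ m_I=0\}$ and $1-\pi_i\ge e^{-3\pi_i}$. If $\alpha g\le1$, then $\mathbb E_tZ\ge0$, so

$$
5\bar y\ge\mathbb E_tZ_+\ge\tfrac12\,\mathbb E_t|Z-\mathbb E_tZ|.
$$

The variance of $Z$ is at least $x/5$, and its fourth central moment is at most $C(x+x^2)$. Hölder's inequality gives $\mathbb E_t|Z-\mathbb E_tZ|\ge cx^{3/2}(x+x^2)^{-1/2}$. ∎

### B. The absorbing phase

Let $g>0$, and let $K$ be so large that $2\alpha\gamma\le\kappa/2$. The expected total loss in one step is

$$
l_t=Rn_t-n_{t+1}=\mathbb E\langle Rm_E-y_{t+1}\rangle\ge(\kappa-2\alpha\gamma)\,\mathbb E\langle Q(x_t)\rangle.\tag{S2}
$$

Since $R\ge1$, for every $k\ge1$,

$$
y_{t+1}P^k\ge m_EP^k-(Rm_E-y_{t+1})P^k,\qquad m_EP^k=\sum_{i\text{ exc.}}X_i\,DP^{k+1}(u_i,\cdot).\tag{S3}
$$

*Proof of Theorem 3(a).* The function $Q$ is increasing and convex with $Q(0)=0$, hence superadditive. Its slope is at most $1/(1+\alpha)$. Since $DP^2\le1$, we have $\langle Q(DP^2(u,\cdot))\rangle\ge\omega_2(u)/(2+\alpha)$. Equations (S2) and (S3), with $k=1$, give

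$$
l_{t+1}\ge\frac\kappa2\left(\frac{B_2^-\,n_t}{2+\alpha}-\frac{l_t}{1+\alpha}\right)\ge\frac{\kappa B_2^-}{4+2\alpha}\,n_t-l_t.
$$

Therefore

$$
n_{t+2}=R^2n_t-Rl_t-l_{t+1}\le\Big(R^2-\frac{\kappa B_2^-}{4+2\alpha}\Big)n_t.\qquad∎
$$

To collect the later collisions with the exact constant, take $0<\varepsilon<1$ and

$$
\psi(x)=2\varepsilon^2\big(e^{-x/\varepsilon}-1+x/\varepsilon\big),\qquad x\ge0.
$$

This function is increasing, convex and $2\varepsilon$-Lipschitz. It satisfies

$$
\psi(x)\le\min(x^2,2\varepsilon x)\le\big(1+2(1+\alpha)\varepsilon\big)Q(x),\qquad x(1-e^{-x/\varepsilon})\le\psi(x)/\varepsilon.\tag{S4}
$$

The last inequality is $x\psi'(x)\le2\psi(x)$, which holds because $\psi'$ is concave. Put $S_k(t)=\mathbb E\langle\psi(y_tP^k)\rangle$. Let $\mathsf S_k$, $\mathsf N$ and $\mathsf L$ be the sums of $S_k(t)$, $n_t$ and $l_t$ over $0\le t<T$.

**Lemma 2.** *Given $L\ge2$ and $0<\eta<\kappa$, there is $\varepsilon$ such that, for all sufficiently small $\omega$ and every finite $T$,*

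$$
(\kappa-\eta)\,\mathsf S_L\le(R-1-\kappa B_L^-+\eta\omega)\,\mathsf N+2n_0.\tag{S5}
$$

*Proof.* Fix $w$ and $k\ge1$. By (S1) and (S3), $U=m_EP^k(w)=\sum c_iX_i$ with $0\le c_i\le\omega$. Its conditional mean is $\bar U=y_tP^{k+1}(w)$, and its conditional variance $\mathsf v$ is at most $\omega\bar U$. Taylor's formula gives

$$
\mathbb E_te^{-c_i(X_i-\pi_i)/\varepsilon}\ge1+\frac{c_i^2\pi_i(1-\pi_i)}{2\varepsilon^2}\,e^{-\omega/\varepsilon}.
$$

Multiplying over $i$ and using (S4), we get

$$
\mathbb E_t\psi(U)\ge\psi(\bar U)+e^{-(\bar U+\omega)/\varepsilon}\,\mathsf v\ge\Big(1-\frac\omega\varepsilon\Big)\psi(\bar U)+\mathsf v-\frac{\omega^2}{\varepsilon}\bar U.
$$

Summing over $w$ gives $\langle\mathsf v\rangle=\langle y_t(1-y_t/K_E)\,\omega_{k+1}\rangle$. Write $\omega_k^-=\inf_u\omega_k(u)$. By (S3) and the Lipschitz bound,

$$
S_k(t+1)\ge\Big(1-\frac\omega\varepsilon\Big)S_{k+1}(t)+\Big(\omega_{k+1}^--\frac{\omega^2}\varepsilon\Big)n_t-\frac{\omega}{K_E}\mathbb E\langle y_t^2\rangle-2\varepsilon l_t.\tag{S6}
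$$

To bound the third term, note that $y_{t+1}\le\min(2m_E,K_E)$ implies

$$
\mathbb E_ty_{t+1}^2/K_E\le\min\{2x_t,\ 4(x_t+x_t^2)/K_E\}\le4\omega x_t+CQ(x_t).
$$

By (S2), $\sum_{t<T}\mathbb E\langle y_t^2\rangle/K_E\le n_0+4\omega\mathsf N+C\mathsf L$. Also $S_k(T)\le2\varepsilon n_T$. Summing (S6) over $t<T$, with $\omega$ small compared with $\varepsilon$, gives

$$
\mathsf S_k\ge(1-\omega/\varepsilon)\,\mathsf S_{k+1}+(\omega_{k+1}^--5\omega^2/\varepsilon)\,\mathsf N-3\varepsilon(\mathsf L+n_0+n_T).
$$

Iterating over $k=1,\dots,L-1$,

$$
\mathsf S_1\ge(1-L\omega/\varepsilon)(\mathsf S_L+B_L^-\mathsf N)-5L\omega^2\mathsf N/\varepsilon-3L\varepsilon(\mathsf L+n_0+n_T).
$$

By (S2) and (S4), $\mathsf L\ge(\kappa-2\alpha\gamma)\mathsf S_1/(1+2(1+\alpha)\varepsilon)$. Choose first $\varepsilon$ and then $\omega$ small. Since $B_L^-\le L\omega$ and $\gamma\le4\omega$, we obtain

$$
\mathsf L\ge(\kappa-\eta)\mathsf S_L+(\kappa B_L^--\eta\omega)\mathsf N-n_0-n_T.
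$$

The identity $\mathsf L=(R-1)\mathsf N+n_0-n_T$ now gives (S5). ∎

*Proof of Theorem 1(a).* We may assume $\eta<\kappa$. Lemma 2, with $\eta/2$ in place of $\eta$, gives $\mathsf N\le4n_0/(\eta\omega)$ for every $T$. ∎

*Proof of the upper bound in Theorem 2.* Here $n_0=|V|/D$ and $\varrho:=K_E\rho_T=\mathsf N/(Tn_0)$. If $\varrho\le T^{-1/2}$, then $\varrho\le\omega^{3/2}$ and the bound holds for small $\delta$. Otherwise, Jensen's inequality $\mathsf S_L\ge Tn_0\psi(\varrho)$ and (S5) give

$$
(\kappa-\eta)\,\psi(\varrho)/\varrho\le R-1-\kappa B_L^-+\eta\omega+2\omega^{3/2}.
$$

The ratio $\psi(\varrho)/\varrho$ is increasing and is asymptotic to $\varrho$ at zero. For small $\delta$, the display forces $\varrho$ to be so small that this ratio is at least $(1-\eta)\varrho$. For small $\eta$ it follows that $\kappa\varrho\le(R-1-\kappa B_L^-)_++C\eta\Theta$. Since $\eta$ is arbitrary, this is the claim. ∎

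### C. A martingale for the active phase

With the convention $0/0=0$, define

$$
H_{-1}=1,\qquad \xi_t=(H_{t-1}y_t)P,\qquad H_t=\xi_t/\bar y_t,\qquad M_t=\langle\xi_t\rangle.
$$

If $\xi_t(v)>0$, then $x_t(v)>0$, and so $\bar y_t(v)>0$ by Lemma 1(iii). Since $\mathbb E_t[H_ty_{t+1}]=\xi_t$, the process $M_t$ is a nonnegative martingale. If $M_T>0$ with $T\ge1$, an excitatory neuron fires at time $T$. Consequently

$$
\mathbb P(\text{activity at time }T)\ge M_0^2/\mathbb EM_T^2.\tag{S7}
$$

We also record the Cauchy–Schwarz inequality

$$
\xi_t^2\le x_t\cdot(H_{t-1}^2y_t)P.\tag{S8}
$$

Fix a finite horizon $T$, and put

$$
\Lambda=\omega+B_T^+,\qquad \mathcal G_t=\sum_{k=0}^{T-t-1}\langle(\xi_tP^k)^2\rangle.
$$

At a given time $t<T$ we use the seminorm $\|\phi\|^2=\sum_{k=1}^{T-t-1}\langle(\phi P^k)^2\rangle$. It is monotone on nonnegative functions, and

$$
\|\chi_u\|^2\le B_T^+,\qquad \|\phi\chi_u\|^2\le\Lambda\,\langle\phi^2\chi_u\rangle.\tag{S9}
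$$

The first bound follows from $\langle(\chi_uP^k)^2\rangle=\omega_{k+1}(u)$. For the second, Cauchy–Schwarz gives

$$
\big\langle((\phi\chi_u)P^k)^2\big\rangle\le\frac1D\sum_v\phi(v)^2\chi_u(v)\Big[D\sum_wP^k(v,w)P^{k+1}(u,w)\Big].
$$

The bracket is at most $\omega$ for $k=1$. For $k\ge2$ it is at most $\sqrt{\omega_k(v)\omega_{k+1}(u)}\le\sup_{u'}\omega_k(u')$. Summing over $k$ proves (S9).

Let $\partial_iF$ be the change in $F$ when $X_i$ is switched from 0 to 1. The Efron–Stein inequality [15] states that a function of independent Bernoulli variables satisfies $\operatorname{Var}F\le\sum_i\pi_i(1-\pi_i)\,\mathbb E(\partial_iF)^2$. We apply it to each coordinate in $\mathcal G_{t+1}=\|H_ty_{t+1}\|^2$. Since $\|\xi_t\|^2=\mathcal G_t-\langle\xi_t^2\rangle$, we get

$$
\mathbb E_t\mathcal G_{t+1}\le\mathcal G_t-\langle\xi_t^2\rangle+\sum_i\pi_i\,\mathbb E_t\|H_t\,\partial_iy_{t+1}\|^2.\tag{S10}
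$$

For excitatory and inhibitory $i$, respectively,

$$
0\le\partial_iy_{t+1}\le R\chi_{u_i},\qquad |\partial_iy_{t+1}|\le4g\,\mathbf 1\{m_E\ge1\}\,\chi_{u_i}.\tag{S11}
$$

The sum $\sum_i\pi_i\chi_{u_i}$ equals $x_t$ over the excitatory neurons and $\alpha x_t$ over the inhibitory ones. Since $\langle H_t\chi_u\rangle^2\le\langle H_t^2\chi_u\rangle$, Efron–Stein also gives

$$
\mathbb E_t(M_{t+1}-M_t)^2\le C\langle H_t^2x_t\rangle.\tag{S12}
$$

*Proof of Theorem 3(b).* For $g=0$, Cauchy–Schwarz and $\mathbb E_tm_E^2\le x_t+x_t^2$ give

$$
\bar y_t\ge\frac{R(1+\gamma)x_t^2}{\mathbb E_t[m_E(1+\gamma m_E)]}\ge\frac{Rx_t}{1+\gamma x_t}.
$$

In particular $RH_t\le5\xi_t/x_t$. Let $A_t=\langle\xi_t^2/x_t\rangle$. By (S8),

$$
\mathbb E_tA_{t+1}\le\langle\xi_t^2/\bar y_t\rangle\le A_t/R+\gamma\langle\xi_t^2\rangle.
$$

By (S9) and (S11), the last term of (S10) is at most $25\Lambda A_t$. Thus $A_t+\gamma\mathcal G_t$ decreases in conditional mean by at least $(1-1/R-25\gamma\Lambda)A_t$. If the constant in the theorem is large enough, this coefficient is positive uniformly in $T$.

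For a single initial spike, $A_0=M_0=R$ and $\mathcal G_0\le4\Lambda$. Hence $\sum_{t\ge0}\mathbb EA_t<\infty$. By (S12), $M_t$ is bounded in $L^2$, and (S7) concludes the proof. ∎

### D. Control of high activity

For $g>0$, Lemma 1 provides the sharp constant only when $x$ is small, and $\bar y$ can be exponentially small when $x$ is large. We handle these two problems with two cutoffs. Fix $0<\eta\le1/4$. Constants may now depend on $\eta$ as well, and $\omega$ is taken small in terms of them.

*The upper cutoff.* If $\alpha g>1$, then for a small fixed $s>0$,

$$
\mathbb E_te^{sZ}\le\exp\big\{x_t\,[e^s-1+\alpha(e^{-gs}-1)]\big\}\le1.
$$

Put $s_0=s/4$. Since $y_{t+1}\le4Z_+$, we have, whatever the past,

$$
\mathbb E_te^{s_0y_{t+1}(v)}\le2,\qquad \bar y_t(v)\le1/s_0.\tag{S13}
$$

In this case put $x_*=1+1/s_0$. If $\alpha g\le1$, put $x_*=\infty$.

*The lower cutoff.* By Lemma 1(ii), there is $\varepsilon_1>0$ such that $\bar y\ge Rx/(1+(\kappa+\eta)x)$ whenever $x\le\varepsilon_1$ and $\gamma\le\eta/2$. By Lemma 1(iii), $\bar y\ge c$ for $\varepsilon_1\le x\le x_*$. We can therefore fix a new, small $\varepsilon\in(0,1)$ such that

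$$
\bar y\ge\frac{R\tilde x}{1+(\kappa+\eta)\tilde x}\quad\text{for }x\le x_*,\qquad\text{where }\tilde x=\min(x,\varepsilon).\tag{S14}
$$

We also require $(1+\eta)(1+(\kappa+\eta)\varepsilon)^2\le1+2\eta$.

Put $\varepsilon'=\varepsilon/(1+\eta\varepsilon)$ and $r=\min(R,1+\eta\varepsilon)$. From here on, fields without a time index are taken at time $t$. Define

$$
\bar z=\min(\bar y,\varepsilon'),\qquad z=y_{t+1}\,\bar z/\bar y,\qquad h=\xi/\bar z.
$$

Then $\mathbb E_tz=\bar z$, $hz=Hy_{t+1}$ and $h\ge H$. We have $1/\varepsilon'=1/\varepsilon+\eta\le1/(r\varepsilon)+2\eta$. Together with (S14) and Lemma 1(iii), this gives

$$
\frac1{\bar z}\le\frac1{r\tilde x}+\kappa+2\eta\quad(0<x\le x_*),\qquad \frac1{\bar z}\le Ce^{3\alpha x}\quad(x>x_*).\tag{S15}
$$

The next lemma shows that the cutoffs are rarely crossed, even under the size-biasing caused by the weights.

**Lemma 3.** *Let $\zeta=\sigma y_{t+1}$, where $\sigma:V\to[0,1]$ is known at time $t$. Suppose that $\mathbb E_t\zeta(v)\le\mu$ and $\mathbb E_te^{s_1\zeta(v)}\le C_0$ for all $v$, with $s_1>0$. Let $\mu'>\mu$ and $\beta'\ge0$. For small $\omega$ and all $v,w$, the variable $U=\zeta P(w)$ satisfies*

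$$
\mathbb E_t\big[\zeta(v)\,e^{\beta'U}\mathbf 1\{U>\mu'\}\big]\le Ce^{-c/\omega}\min(x(v),1),
$$

*with constants depending only on $\mu,\mu',\beta',s_1,C_0$.*

*Proof.* Finner's inequality [16] states that if $F_1,\dots,F_n\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^k)^{1/k}$.

Each $X_i$ enters at most $\omega D$ of the $D$ variables $\zeta(v')$ with $v'\to w$. The hypotheses give $\mathbb E_te^{s\zeta(v')}\le e^{s\mu+Cs^2}$ for $0\le s\le s_1/2$. Now take $s=c_1/\omega$, with $c_1$ a small constant. Then

$$
\mathbb E_te^{2sU}\le\prod_{v'\to w}\big(\mathbb E_te^{2s\omega\zeta(v')}\big)^{1/(\omega D)}\le e^{2s\mu+4Cs^2\omega}\le e^{s(\mu+\mu')}.
$$

If $x(v)\ge1$, Cauchy–Schwarz gives $\mathbb E_t[\zeta(v)e^{sU}]\le Ce^{s(\mu+\mu')/2}$. If $x(v)<1$, use $\zeta(v)\le2m_E(v)$. Forcing one excitatory neuron to fire raises $U$ by at most $2\omega$, so

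$$
\mathbb E_t[\zeta(v)e^{sU}]\le2x(v)\,e^{2c_1}\,\mathbb E_te^{sU}\le Cx(v)\,e^{s(\mu+\mu')/2}.
$$

Finally, $e^{\beta'U}\mathbf 1\{U>\mu'\}\le e^{sU-(s-\beta')\mu'}$ once $s\ge\beta'$. ∎

When $\alpha g>1$, (S13) shows that the lemma applies to $\zeta=y_{t+1}$ with $(\mu,\mu')=(1/s_0,x_*)$.

For every $g>0$, it applies to $\zeta=z$ with $(\mu,\mu')=(\varepsilon',\varepsilon)$. If $\alpha g>1$, this follows from $z\le y_{t+1}$. If $\alpha g\le1$, put $\sigma=\bar z/\bar y$, so that

$$
z\le4\sigma\,\mathbb E_tZ+4\sigma|Z-\mathbb E_tZ|.
$$

Here $\sigma\,\mathbb E_tZ\le5\sigma\bar y\le5$. Lemma 1(iii) gives $\sigma^2x\le C$, and hence $\mathbb E_te^{\pm4\sigma(Z-\mathbb E_tZ)}\le e^{C\sigma^2x}\le C$. Thus $\mathbb E_te^z\le C$.

### E. The Lyapunov functional

Put $\beta=6\alpha+1$ and define

$$
\mathsf a_t=\max\big\{(H_{t-1}^2y_t)P,\ \xi_t^2/\varepsilon\big\},\qquad \mathsf d_t=\mathsf a_t-\xi_t^2/\tilde x_t,\qquad \mathsf b_t=\xi_t^2e^{\beta x_t}\mathbf 1\{x_t>x_*\}.
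$$

By (S8), $\mathsf d\ge0$. Where $x(v)\le\varepsilon$, the first entry attains the maximum, and expanding the square shows that

$$
\mathsf d(v)=\sum_uy_t(u)P(u,v)\Big(H_{t-1}(u)-\frac{\xi(v)}{x(v)}\Big)^2.\tag{S16}
$$

We need two crude bounds:

$$
h^2\min(x,1)+H^2x\le C(\mathsf a+\mathsf b),\qquad H^2x\min(x,1)\le C(\xi^2+\mathsf b).\tag{S17}
$$

For $x\le\varepsilon$ they follow from $\bar y\ge\bar z\ge cx$. For $\varepsilon<x\le x_*$ they follow from $\bar z\ge c$ and $\bar y^2\ge cx$, by Lemma 1(iii). For $x>x_*$ they follow from (S15) and the choice of $\beta$.

**Lemma 4.** *There are a constant $C_1$ and a number $\tau=Ce^{-c/\omega}$ such that, for $t<T$,*

$$
\mathbb E_t\langle\mathsf a_{t+1}\rangle\le r^{-1}\langle\mathsf a-\mathsf d\rangle+(\kappa+2\eta)\langle\xi^2\rangle+C_1\langle\mathsf b\rangle+\tau\langle\mathsf a+\mathsf b\rangle,\tag{S18}
$$

$$
\mathbb E_t\langle\mathsf b_{t+1}\rangle\le\tau\langle\mathsf a+\mathsf b\rangle,\tag{S19}
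$$

$$
\mathbb E_t\mathcal G_{t+1}\le\mathcal G_t-\langle\xi^2\rangle+(1+2\eta)B_T^+\langle\mathsf a\rangle+C\Lambda\langle\mathsf d+\xi^2+\mathsf b\rangle.\tag{S20}
$$

*Proof of (S18).* We have $H^2y_{t+1}\le h^2z$. Cauchy–Schwarz gives $\xi_{t+1}^2\le zP\cdot(h^2z)P$. Therefore

$$
\mathsf a_{t+1}\le(h^2z)P\cdot\big(1+\varepsilon^{-1}e^{zP}\mathbf 1\{zP>\varepsilon\}\big).
$$

Lemma 3 yields

$$
\mathbb E_t\langle\mathsf a_{t+1}\rangle\le\langle\xi^2/\bar z\rangle+Ce^{-c/\omega}\langle h^2\min(x,1)\rangle.
$$

Apply (S15) to the first term, using $\xi^2/\tilde x=\mathsf a-\mathsf d$, and (S17) to the second.

*Proof of (S19).* There is nothing to prove if $x_*=\infty$. Otherwise (S8) gives

$$
\mathsf b_{t+1}\le(H^2y_{t+1})P\cdot e^{(\beta+1)x_{t+1}}\mathbf 1\{x_{t+1}>x_*\}.
$$

Apply Lemma 3 with $\zeta=y_{t+1}$, and then (S17).

*Proof of (S20).* We bound the sum in (S10). By (S9), (S11) and (S17), the inhibitory neurons contribute at most

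$$
16g^2\alpha\Lambda\,\langle H^2x\min(x,1)\rangle\le C\Lambda\langle\xi^2+\mathsf b\rangle.
$$

The excitatory neurons contribute at most $D^{-1}\sum_uy_t(u)\|RH\chi_u\|^2$. Put $\lambda=1+(\kappa+\eta)\varepsilon\le2$. By (S14), $RH\le\lambda\xi/x$ wherever $x\le\varepsilon$. Hence $RH\le\lambda H_{t-1}(u)+\phi_u$, where

$$
\phi_u=2\,\big|\xi/x-H_{t-1}(u)\big|\,\mathbf 1\{x\le\varepsilon\}+2H\,\mathbf 1\{x>\varepsilon\}.
$$

Use the triangle inequality, the bound $(p+q)^2\le(1+\eta)p^2+(1+1/\eta)q^2$, the condition $(1+\eta)\lambda^2\le1+2\eta$, and (S9). They give

$$
\|RH\chi_u\|^2\le(1+2\eta)B_T^+H_{t-1}(u)^2+C\Lambda\langle\phi_u^2\chi_u\rangle.
$$

Now multiply by $y_t(u)/D$ and sum over $u$. For the first term, $\langle H_{t-1}^2y_t\rangle\le\langle\mathsf a\rangle$. For the second, (S16) and (S17) give

$$
\frac1D\sum_uy_t(u)\langle\phi_u^2\chi_u\rangle=4\big\langle\mathsf d\,\mathbf 1\{x\le\varepsilon\}+H^2x\,\mathbf 1\{x>\varepsilon\}\big\rangle\le C\langle\mathsf d+\xi^2+\mathsf b\rangle.\qquad∎
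$$

We combine the three inequalities in the nonnegative functional

$$
\mathcal E_t=\langle\mathsf a_t\rangle+(C_1+2)\langle\mathsf b_t\rangle+(\kappa+3\eta)\,\mathcal G_t.
$$

In the resulting bound on $\mathbb E_t\mathcal E_{t+1}-\mathcal E_t$, the coefficients of $\langle\mathsf d\rangle$, $\langle\xi^2\rangle$ and $\langle\mathsf b\rangle$ are at most $-1/r+C\Lambda$, $-\eta+C\Lambda$ and $-2+C(\tau+\Lambda)$. For small $\Lambda$ we therefore have

$$
\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\Delta\langle\mathsf a_t\rangle-\langle\mathsf b_t\rangle,\qquad \Delta=1-\frac1r-(\kappa+3\eta)(1+2\eta)B_T^+-C\tau.
$$

Since $r\le1+\eta$, and $C\tau\le\eta\omega$ for small $\omega$,

$$
1\ge\Delta\ge(1-\eta)(r-1)-\kappa B_T^+-(2\kappa+10)\,\eta\Lambda.\tag{S21}
$$

Whenever $\Delta>0$, summing over time gives

$$
\sum_{t<T}\mathbb E\langle\mathsf a_t+\mathsf b_t\rangle\le\mathcal E_0/\Delta.\tag{S22}
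$$

*Proof of Theorem 1(b).* Call $\eta_0$ the tolerance in the theorem, and run the construction with $\eta\le\min\{1/4,\ \eta_0/(12\kappa+40)\}$. If $r=R$, then (S21) and the hypothesis give $\Delta\ge(R-1-\kappa B_T^+)/2$. If $r=1+\eta\varepsilon$, then $\Delta\ge\eta\varepsilon/2$ for small $\Lambda$. In both cases $\Delta\ge c(R-1-\kappa B_T^+)$.

A single excitatory spike in module $o$ gives $y_0=R\chi_o$ and $\xi_0=x_0\le2\omega\le\varepsilon$. Thus $M_0=\langle\mathsf a_0\rangle=R$, $\mathsf b_0=0$ and $\mathcal G_0\le4\Lambda$, so $\mathcal E_0\le C$. By (S12), (S17) and (S22), $\mathbb EM_T^2\le C/\Delta$. Equation (S7) proves the claim for finite $T$.

The constants do not depend on $T$, and the hypotheses for $T=\infty$ imply those for every finite $T$. The events "activity at time $T$" decrease with $T$, so the case $T=\infty$ follows. ∎

*Proof of the lower bound in Theorem 2.* Now $\xi_0=x_0=1$, so $M_0=n_0$ and $\mathcal E_0=n_0\,[1/\varepsilon+(\kappa+3\eta)T]$. If $\Delta>0$, then Cauchy–Schwarz, (S8) and (S22) give

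$$
(Tn_0)^2=\Big(\sum_{t<T}\mathbb E\langle\xi_t\rangle\Big)^2\le\sum_{t<T}\mathbb E\langle x_t\rangle\,\sum_{t<T}\mathbb E\langle\mathsf a_t\rangle\le\mathsf N\,\mathcal E_0/\Delta.
$$

Hence

$$
K_E\rho_T=\frac{\mathsf N}{Tn_0}\ge\frac{\Delta_+}{\kappa+3\eta+1/(\varepsilon T)},
$$

which is trivially true when $\Delta\le0$ as well. For small $\delta$ we have $r=R$ and $1/(\varepsilon T)\le\eta$. By (S21),

$$
\kappa K_E\rho_T\ge(R-1-\kappa B_T^+)_+-C'\eta\Theta,
$$

where $C'$ depends only on $\kappa$. Since $\eta$ is arbitrary, Theorem 2 is proved. ∎

## II. Homogeneous networks

### A. Proof of Corollary 4

We always have $1\le R_c^-\le R_c^+$. Condition (6) gives

$$
\omega_2\le B\le C\omega_2\le C,\qquad \omega\le AB,\qquad B-B_L^-\le CL^{-a}B,
$$

with $C$ depending only on $A$ and $a$. For $g=0$, Theorem 3(b) then gives $R_c^+\le1+O(1/K)$.

Let $g>0$. Theorem 3(a) gives $(R_c^-)^2\ge1+\kappa\omega_2/(4+2\alpha)$ for large $K$. So neither threshold tends to one unless $\omega_2\to0$. If $\omega_2\to0$, Theorem 1 eventually applies for any fixed $\eta$ and $L$, and it gives

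$$
\kappa(1-CL^{-a})B-\eta AB\;\le\;R_c^--1\;\le\;R_c^+-1\;\le\;\kappa B+\eta(A+1)B.
$$

Letting $\eta\to0$ and $L\to\infty$ proves Eq. (7). ∎

### B. Lattice networks

Let $d\ge3$, let $\ell,m\ge1$ be integers, and take $V=\mathbb Z^d\times\{1,\dots,m\}^2$. Connect $(p,i,j)$ to $(p',j,k)$ for every label $k$ and every $p'$ with $\|p'-p\|_\infty\le\ell$. Then $D=m(2\ell+1)^d$, and each neuron contacts a fraction $1/m$ of the neurons within distance $\ell$.

This graph need not be vertex-transitive. The proof in II.A, however, uses only that $\omega_t(u)$ does not depend on $u$, which we now check. Its conclusions therefore hold for a spike started in any module.

After two or more steps of the walk, the pair of labels is uniform and independent of the position. Let $\nu$ be the uniform law on $\{-\ell,\dots,\ell\}^d$. For every $u$ and $t\ge2$,

$$
\omega_t(u)=\frac{(2\ell+1)^d}{m}\,\nu^{*2t}(0),\qquad \omega=\frac1m.
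$$

The support of $\nu^{*2}$ has at most $2^d(2\ell+1)^d$ points, so $\omega_2\ge2^{-d}/m$. The standard bound $\nu^{*n}(0)\le C_d(2\ell+1)^{-d}n^{-d/2}$ holds uniformly in $\ell,n\ge1$ (compare Eq. (1.10) of [10]). Hence (6) holds with $a=d/2-1$, uniformly in $\ell$ and $m$.

For fixed $m$ and $\ell\to\infty$, the thresholds tend to one when $g=0$. When $g>0$ they eventually satisfy

$$
(R_c^-)^2\ge1+\frac{\kappa}{2^d(4+2\alpha)\,m}.
$$

Finally, let $f_n$ be the density of a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. As $\ell\to\infty$, Riemann sums and dominated convergence give

$$
mB\;\longrightarrow\;b_d=\sum_{t\ge2}f_{2t}(0)^d.
$$

In three dimensions, $b_3=(2/3)^3+(11/20)^3+(151/315)^3+\dots\approx1.44$. Together with Eq. (7), this proves Eq. (8).
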